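# HOW MANY INPUTS CAN BE IDENTIFIED FROM THE EXTREME LAGS OF THE FOURTH-ORDER CUMULANT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a Moving Average (MA) system with $I\ge2$ outputs and $L\ge2$ taps, the fourth-order output cumulants whose lags span the whole filter form a tensor with one rank-1 term per input. We show that this tensor generically leaves finitely many candidate systems exactly when the number of inputs does not exceed the parameter count $J^*$, which is about $I^3L/2$ for long filters. Below $J^*$ the system is generically unique. With two outputs uniqueness fails at $J^*$, and the exact maximum is $4L-3$. For filters of known, unequal lengths, deflation with these tensors comes within $2L$ inputs of the most that all fourth-order cumulants can generically identify.

## 1. INTRODUCTION

Cumulants taken at the largest lag at which they are nonzero have a simple structure, which has long been used for MA identification [11]. De Lathauwer [8] arranged them in an $(LI\times I\times I\times LI)$ tensor $\mathcal T$ whose Canonical Decomposition (CD) displays the impulse responses. He gave an algebraic algorithm, together with the bound

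$$J(J-1)\le L^2I^3(I-1)/2 \tag{1}$$

on the number $J$ of inputs. He also noted that $\mathcal T$ uses only a few of the available lags. We ask how many inputs these lags determine, whatever algorithm is used.

Existing uniqueness results do not settle this. Criteria that need a matrix unfolding of rank $J$, such as those of [8, 9, 10], cannot go beyond $J=I^2L$. Results for generic factors do not apply to $\mathcal T$ as a whole, because two of its factors are blocks of the others. They do apply to the subtensor in which the long factors are restricted to the $m=I(L-2)$ interior coefficients. There the bound of Taveira Blomenhofer and Casarotti [3] is

$$\frac{I^2m(m+1)}{2(IL-2)}-(IL-2).$$

This gives nothing for $L=2$. For two outputs and long filters it is about half of the true value.

We prove that counting parameters gives the exact threshold for finite identifiability, for all $I,L\ge2$. The main step is an analogue of the Alexander–Hirschowitz theorem [2] for quartics that vanish on two linear subspaces. Partial results for one subspace appear in [5]. We use the differential Horace method of [2], as explained in [4], and an induction in steps of two modelled on [1]. The passage from finiteness to uniqueness rests on a theorem of Massarenti and Mella [12].

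Section 2 restates the problem in terms of polynomials, and Section 3 proves the interpolation theorem. Section 4 draws the consequences for identification, and Section 5 concludes.

Systems are real, but polynomials and points are complex unless stated otherwise. "Generic" means outside a proper algebraic subset.

## 2. THE EXTREME-LAG TENSOR

The outputs $Y(t)\in\mathbb R^I$ are

$$Y(t)=\sum_{l=0}^{L-1}\mathbf H(l)X(t-l)+\nu(t).$$

The $J$ components of $X(t)$ are mutually independent i.i.d. sequences with nonzero fourth cumulants $\kappa_j$. The noise $\nu$ is Gaussian and independent of $X$.

Put $n=IL$. Let $h_j(l)$ be the $j$th column of $\mathbf H(l)$, extended by zero for other $l$. We call $h_j=(h_j(0),\dots,h_j(L-1))\in\mathbb R^n$ the $j$th *channel*. Then

$$\mathrm{Cum}[Y_{i_1}(t+\tau_1),\dots,Y_{i_4}(t+\tau_4)]=\sum_{j}\kappa_j\sum_{l\in\mathbb Z}\prod_{k=1}^4 \big(h_j(l+\tau_k)\big)_{i_k}. \tag{2}$$

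If the *spread* $\max\tau_k-\min\tau_k$ equals $L-1$, only one value of $l$ contributes. These cumulants are the entries of

$$\mathcal T=\sum_{j=1}^J\kappa_j\;h_j\otimes h_j(L-1)\otimes h_j(0)\otimes h_j. \tag{3}$$

We regard two systems as the same if they differ by a permutation of the inputs and by scalings $(\kappa_j,h_j)\mapsto(\lambda^{-4}\kappa_j,\lambda h_j)$. For $I=1$, $\mathcal T$ is just a symmetric matrix, so we assume $I\ge2$.

Denote the coordinates of the first tap by $x_1,\dots,x_\alpha$, those of the last tap by $y_1,\dots,y_\beta$, and the others by $z_1,\dots,z_m$. For our system $\alpha=\beta=I$, but the proof will vary $\alpha$ and $\beta$, always with $n=\alpha+\beta+m$. Let $S_d$ be the space of forms of degree $d$, and let $(x)$ and $(y)$ be the linear spans of the $x_i$ and the $y_i$. A product of spaces means the span of the products. Define

$$\mathcal C(n,\beta)=(y)S_2,\qquad \mathcal W(\alpha,\beta)=(x)(y)S_2 .$$

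Sorting monomials by the first $x$- and $y$-variable that they contain gives

$$\dim\mathcal C(n,\beta)=\sum_{j=0}^{\beta-1}\binom{n-j+1}{2}=\frac\beta2\,n(n-\beta+2)+\binom\beta3, \tag{4}$$

$$N(\alpha,\beta):=\dim\mathcal W(\alpha,\beta)=\sum_{i=0}^{\alpha-1}\sum_{j=0}^{\beta-1}\binom{n-i-j+1}{2}=\frac{\alpha\beta}2\,n(m+3)+\gamma(\alpha,\beta), \tag{5}$$

where $\gamma(\alpha,\beta)=\beta\binom\alpha3+\alpha\binom\beta3+\binom\alpha2\binom\beta2$.

Write $\mathcal W=\mathcal W(I,I)$ and $N=N(I,I)$. The distinct entries of $\mathcal T$ correspond to the $N$ monomials of $\mathcal W$. If $\phi(p)\in\mathcal W^*$ denotes evaluation at $p$, we may therefore identify $\mathcal T$ with $\sum_j\kappa_j\phi(h_j)$. Each input has $n$ free parameters, so the parameter count is

$$J^*=\left\lfloor\frac Nn\right\rfloor=\left\lfloor\frac{I^2(IL-2I+3)}2+\frac{I(I-1)(7I-11)}{12L}\right\rfloor. \tag{6}$$

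## 3. AN INTERPOLATION THEOREM

A form is *singular* at a point if its gradient vanishes there. We call $p_1,\dots,p_k\in\mathbb C^n$ *independent for* a space $V$ of forms if the map

$$V\to\mathbb C^{nk},\qquad F\mapsto(\nabla F(p_1),\dots,\nabla F(p_k))$$

is onto. For $V=\mathcal W$, this map is the transposed Jacobian of

$$\Psi(p_1,\dots,p_k)=\sum_j\phi(p_j).$$

Independence is a Zariski open condition, and it passes to subsets. We will use two elementary facts about a linear subspace $\Pi\subset\mathbb C^n$.

**(R)** Suppose that the points lying in $\Pi$ are independent for $V|_\Pi$. The remaining conditions are the normal derivatives at these points and the gradients at the other points. If these are linearly independent on the forms of $V$ that vanish on $\Pi$, then all the points are independent for $V$.

**(G)** If $\dim V|_\Pi\ge a$, then vanishing at $a$ generic points of $\Pi$ imposes $a$ linearly independent conditions on $V$.

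We begin with cubics.

**Theorem 1.** *Let $2\le\beta\le n$ and $k\le\beta(n-\beta+2)/2$. Then $k$ generic points are independent for $\mathcal C(n,\beta)$.*

*Proof:* We take $k$ maximal and use induction from $n-2$ to $n$.

If $n=\beta$, then $k=n$ and we take the unit vectors. The forms in $y_i^2S_1$ have arbitrary gradient at the $i$th of them and are singular at the others.

If $n=\beta+1$, then $\mathcal C(n,\beta)$ consists of the cubics through one point of $\mathbb P^{n-1}$. Here $k\le3\beta/2$. Since $9\beta<(\beta+2)(\beta+3)$, we have $kn<\dim S_3$. Under this strict inequality, $k$ generic points are independent for $S_3$ by the Alexander–Hirschowitz theorem [2, 4]. A further generic point imposes one more vanishing condition, which proves the claim.

Now let $n\ge\beta+2$. Choose two coordinates $z_1,z_2$ other than the $y_i$, and put $\Pi=\{z_1=z_2=0\}$. Place $a=k-\beta$ points in $\Pi$, and note that $2a\le\beta(n-\beta)$. By induction, generic such points are independent for the restriction $\mathcal C(n-2,\beta)$. By (R), it remains to check the other conditions on the space $(y)(z_1,z_2)S_1$. By openness, we may do so at special points.

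For $i=1,\dots,\beta$, let $p_i$ have $y_i=z_1=1$, $z_2=i$, and all other coordinates zero. Put $\ell_i=z_2-iz_1$. Let $K$ be the $(n-\beta)$-dimensional space of linear forms that vanish at all the $p_i$. The forms

$$y_i^2z_1,\qquad y_iy_j\ell_j\ \ (j\ne i),\qquad y_iz_1w\ \ (w\in K)$$

are singular at every one of these points other than $p_i$. At $p_i$, the gradients of the last two families span the annihilator of $p_i$, and the gradient of the first form lies outside it. So the gradients at $p_1,\dots,p_\beta$ can be prescribed.

Next, the forms $F=\sum_iy_i\ell_iw_i$ with $w_i\in K$ are singular at all the $p_i$. Their normal derivative at $r\in\Pi$ is

$$\sum_i y_i(r)\,w_i(r)\,d\ell_i. \tag{7}$$

Split the first $2a$ terms of the sequence $1,\dots,\beta,1,\dots,\beta,\dots$ into consecutive pairs. Each pair has two different indices, and each index occurs at most $n-\beta$ times. For each pair $\{i,j\}$, choose $r$ generically in the subspace $\Pi_{ij}\subset\Pi$ on which all $y$-coordinates other than $y_i,y_j$ vanish.

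The space $\Pi_{ij}$ is complementary to the span of $p_1,\dots,p_\beta$, so evaluation at $r$ is a generic functional on $K$. Hence the values of $w_i$ at all the points attached to the index $i$ can be prescribed. Since $d\ell_i$ and $d\ell_j$ are linearly independent, (7) can be prescribed at all $a$ points. ∎

By (4), Theorem 1 leaves at least $\binom\beta3$ dimensions unused. For quartics this loss can be recovered if we increase the numbers of $x$- and $y$-variables in turn. The next lemma contains the necessary arithmetic.

**Lemma 1.** *Let $\beta\ge2$, $\alpha\in\{\beta,\beta+1\}$, $m\ge0$ and $n=\alpha+\beta+m$. Using the same $m$ in both expressions, define integers $a,e,k,s$ by*

$$N(\alpha-1,\beta)=a(n-1)+e,\quad 0\le e\le n-2,$$

$$N(\alpha,\beta)=(a+k)n+s,\quad 0\le s\le n-1.$$

*Then $e+\beta\le k\le\beta(n-\beta+2)/2$.*

*Proof:* In the following cases, the claim can be read off from (5).

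| $(\alpha,\beta)$ | $n$ | $(a,e,k)$ |
|---|---|---|
| $(2,2)$ | $\ge4$ | $(n-1,\,0,\,n-1)$ |
| $(3,2)$ | $5$ | $(6,1,4)$ |
| $(3,2)$ | $\ge6$ | $(2n-4,\,1,\,n-2)$ |
| $(3,3)$ | $6$ | $(10,0,6)$ |
| $(4,3)$ | $7$ | $(16,0,6)$ |
| $(4,3)$ | $8$ | $(20,1,8)$ |

In all other cases $\beta\ge3$. The difference $N(\alpha,\beta)-N(\alpha-1,\beta)$ equals $\dim\mathcal C(n,\beta)$, so

$$kn+s=\frac\beta2\,n(n-\beta+2)+\binom\beta3-a+e. \tag{8}$$

Moreover $a=\lfloor A\rfloor$, where

$$A=\frac{(\alpha-1)\beta}{2}(m+3)+\frac{\gamma'}{n-1},\qquad
\gamma'=\begin{cases}\frac12(7\beta-11)\binom\beta3,&\alpha=\beta,\\[2pt] \frac1{12}\beta^2(\beta-1)(7\beta-11),&\alpha=\beta+1.\end{cases}$$

For the upper bound, note that $\gamma'\ge(\alpha+\beta-1)\binom\beta3$. Since $\beta-2\le(n-1)/2$, this gives

$$\frac{\gamma'}{n-1}\ge\binom\beta3-\frac m6\binom\beta2.$$

Using $a-e>A-(n-1)$ and $n-1\le m+2\beta$, we obtain

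$$a-e-\binom\beta3>m\left(\frac56\binom\beta2-1\right)+3\binom\beta2-2\beta>0.$$

The upper bound now follows from (8).

For the lower bound, (8) gives

$$(k-e-\beta)n+s\ \ge\ f(n):=\frac\beta2\,n(n-\beta)+\binom\beta3-A-(n-1)(n-2).$$

Since $s<n$, it suffices to show that $f(n)\ge0$. For fixed $\alpha,\beta$ and $n\ge2\beta$,

$$f'(n)\ge(\beta-2)n-\beta^2+3\ge(\beta-1)(\beta-3)\ge0,$$

so only the smallest remaining $n$ has to be checked. If $\beta=3$, then $f(7)=1/6$ for $\alpha=3$, and $f(9)=13/8$ for $\alpha=4$. If $\beta\ge4$, we take $m=0$:

- For $\alpha=\beta$, we have $\gamma'/(n-1)\le\frac74\binom\beta3$, and so $8f\ge7\beta^3-41\beta^2+58\beta-16>0$.
- For $\alpha=\beta+1$, we have $8f=\beta(7\beta^2-30\beta+19)>0$. ∎

**Theorem 2.** *Let $I\ge2$, $m\ge0$ and $n=2I+m$. Then $J$ generic points are independent for $\mathcal W(I,I)$ if and only if $Jn\le N(I,I)$.*

*Proof:* Necessity is clear. For sufficiency, fix $m$. We prove the corresponding statement for $\mathcal W(\alpha,\beta)$ along the chain

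$$(1,2),\ (2,2),\ (3,2)\simeq(2,3),\ (3,3),\ (4,3)\simeq(3,4),\ \dots,$$

where $\simeq$ interchanges $x$ and $y$. The first space is $x_1\mathcal C(n,2)$. It has dimension $n^2$ and is covered by Theorem 1.

Consider a step from $(\alpha-1,\beta)$ to $(\alpha,\beta)$, with $a,e,k,s$ as in Lemma 1. Put $\Pi=\{x_\alpha=0\}$, and let $v$ be the unit vector in the direction of $x_\alpha$. Each $F\in\mathcal W(\alpha,\beta)$ can be written uniquely as

$$F=g+x_\alpha G,\qquad g\in\mathcal W(\alpha-1,\beta),\quad G\in\mathcal C(n,\beta),$$

where $g$ does not involve $x_\alpha$. Choose generic points

$$r_1,\dots,r_a\in\Pi,\qquad q_1,\dots,q_e\in\Pi,\qquad u_1,\dots,u_{k-e}\in\mathbb C^n.$$

*The conditions on $g$.* By induction, the forms $g$ that are singular at the $r_i$ make up a space of dimension $e$. By (G), evaluation at $q_1,\dots,q_e$ is injective on this space.

*The conditions on $G$.* By Theorem 1 and Lemma 1, $k$ generic points are independent for $\mathcal C(n,\beta)$. Since $e<n$, any $e$ of them lie in a hyperplane that does not contain $\{y=0\}$. A linear map preserving $\{y=0\}$, and hence $\mathcal C(n,\beta)$, takes this hyperplane to $\Pi$. Therefore the $u_i$ and $q_i$ together are independent for $\mathcal C(n,\beta)$.

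Let $U_0$ consist of the $G$ that are singular at the $u_i$ and for which $G|_\Pi$ is singular at the $q_i$. By (8),

$$\dim U_0=\dim\mathcal C(n,\beta)-kn+e=a+s.$$

Restriction to $\Pi$ is injective on $U_0$. Indeed, an element of its kernel is $x_\alpha Q$, where the quadric $Q$ vanishes on $\{y=0\}$ and is singular at the $u_i$. Since $k-e\ge\beta$, these points together with $\{y=0\}$ span $\mathbb C^n$, and so $Q=0$. By (G), the space

$$U=\{G\in U_0:\ G(r_1)=\dots=G(r_a)=0\}$$

has dimension $s$.

*The limit.* Let $V_\varepsilon\subset\mathcal W(\alpha,\beta)$ consist of the forms that are singular at the $a+k$ points $r_i$, $u_i$ and $q_i+\varepsilon v$. For small $\varepsilon\ne0$ its dimension is constant, and it has a limit in the Grassmannian as $\varepsilon\to0$. Each element of the limit is the value at $0$ of a holomorphic family $F_\varepsilon=g_\varepsilon+x_\alpha G_\varepsilon\in V_\varepsilon$.

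Taylor expansion about the singular point $q_i+\varepsilon v$ gives $g_\varepsilon(q_i)=F_\varepsilon(q_i)=O(\varepsilon^2)$. Since $g_\varepsilon$ is singular at the $r_i$, the injectivity of evaluation at the $q_i$ shows that $g_\varepsilon=O(\varepsilon^2)$. Thus $F_0=x_\alpha G_0$. It follows that $G_0$ is singular at the $u_i$ and vanishes at the $r_i$. Furthermore, for $\xi\in\Pi$,

$$0=\partial_\xi F_\varepsilon(q_i+\varepsilon v)=O(\varepsilon^2)+\varepsilon\,\partial_\xi G_\varepsilon(q_i+\varepsilon v),$$

so $\partial_\xi G_0(q_i)=0$. Hence $G_0\in U$.

We conclude that $\dim V_\varepsilon\le s=N(\alpha,\beta)-(a+k)n$ for small $\varepsilon\neq0$. The $a+k$ points are therefore independent. ∎

## 4. THE NUMBER OF IDENTIFIABLE INPUTS

We now return to the tensor (3).

**Theorem 3.** *Let $I,L\ge2$, let $\kappa_1,\dots,\kappa_J$ be nonzero, and let the real channels $h_1,\dots,h_J$ be generic. Among the systems with $L$ taps and at most $J$ inputs, the number that produce the same tensor $\mathcal T$ is*

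1. *one, if $J<J^*$;*
2. *finite, if $J=J^*$;*
3. *infinite, if $J>J^*$.*

*Proof:* Suppose first that $J>J^*$, and keep the $\kappa_j$ fixed. Near a generic point, the map from the channels to $\mathcal T$ has constant rank at most $N<nJ$. Its real fibres there have positive dimension. Only finitely many permutations and scalings preserve the $\kappa_j$, so part 3 follows.

Now let $J\le J^*$. Over $\mathbb C$ we absorb $\kappa_j$ into $p_j=\kappa_j^{1/4}h_j$, and we represent missing inputs by zero vectors. Then $\mathcal T=\Psi(p_1,\dots,p_J)$. By Theorem 2, the image of $\Psi$ has dimension $nJ$. So a generic fibre is finite, which proves part 2. Also, a generic fibre avoids any given proper algebraic subset of $\mathbb C^{nJ}$, because such a subset has an image of smaller dimension.

For part 1, let $\mathcal X\subset\mathbb P^{N-1}$ be the closure of the set of points $[\phi(p)]$. It is irreducible and spans $\mathbb P^{N-1}$. Since $x_1y_1S_2\subset\mathcal W$, the map $[p]\mapsto[\phi(p)]$ is an embedding on $\{x_1y_1\ne0\}$. In particular, $\dim\mathcal X=n-1$.

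Given $p$ in this open set, let $Q$ be a quadric of rank $n-1$ that is singular at $p$. The form $x_1y_1Q$ defines a hyperplane with an isolated point of tangency at $[\phi(p)]$. Hence the Gauss map of $\mathcal X$ is generically finite.

Theorem 1.5 of [12] concerns irreducible, nondegenerate varieties of dimension $n-1$ in $\mathbb P^{N-1}$ with generically finite Gauss map. It assumes that $(J+1)n\le N$ and that the $(J+1)$th secant variety has dimension $(J+1)n-1$. It concludes that a generic point of the $J$th secant variety lies in only one $(J-1)$-plane spanned by $J$ points of the variety. For $J<J^*$, Theorem 2 supplies these hypotheses.

Consequently, two elements $(p_j)$ and $(q_j)$ of a generic fibre of $\Psi$ give the same plane. Since $J$ is less than the codimension of $\mathcal X$, the trisecant lemma [6, Proposition 2.6] says that the span of $J$ generic points of $\mathcal X$ contains no other point of $\mathcal X$. After reordering, we therefore have $q_j=\lambda_jp_j$. The $\phi(p_j)$ are linearly independent, so $\lambda_j^4=1$. ∎

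The following table gives $J^*-1$, with the largest $J$ allowed by (1) in brackets.

| | $L=2$ | $L=5$ | $L=10$ |
|---|---|---|---|
| $I=2$ | 5 (4) | 17 (10) | 37 (20) |
| $I=3$ | 15 (10) | 54 (26) | 121 (52) |
| $I=4$ | 31 (20) | 122 (49) | 280 (98) |
| $I=8$ | 200 (85) | 905 (212) | 2164 (423) |

The strict inequality in part 1 cannot be dropped in general. As in the exceptional cases for symmetric tensors [7, Section 2], the obstruction is an elliptic curve.

**Theorem 4.** *Let $I=2$, $L\ge2$ and $J=J^*=4L-2$. There is a nonempty Euclidean open set of real systems that are not determined by $\mathcal T$.*

*Proof:* Here $J=2n-2$ and $N=nJ+1$. Associate with $\mathcal T\in\mathcal W^*$ the bilinear form

$$B(Q,Q')=\mathcal T(QQ')\quad\text{on}\quad(x)S_1\times(y)S_1.$$

Both spaces have dimension $J+1$, so every system satisfies $\det B=0$. Suppose that $B$ has rank $J$, with left and right null vectors $Q$ and $Q'$. Then the differential of $\det B$ with respect to $\mathcal T$ is a nonzero multiple of $QQ'$. So $\{\det B=0\}$ is locally a manifold of dimension $nJ$.

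Call a set of $J$ channels *regular* if it is independent for $\mathcal W$ and imposes $J$ independent vanishing conditions on each of $(x)S_1$ and $(y)S_1$. At a regular set, with fixed nonzero $\kappa_j$, the map from channels to $\mathcal T$ is a local diffeomorphism onto $\{\det B=0\}$. It thus suffices to find two different real regular systems with the same $\mathcal T$. Every system near the first will then share its tensor with a system near the second.

*Regular sets with six channels in $\mathbb C^4=\{z=0\}$.* Add the $z$-coordinates one at a time, to obtain $\mathbb C^4\subset\mathbb C^5\subset\dots\subset\mathbb C^n$. Let $P_4$ consist of six generic points of $\mathbb C^4$. Form $P_k$ by adding two generic points of $\mathbb C^k$ to $P_{k-1}$, so that $|P_k|=2k-2$. We claim that $P_k$ is independent for $\mathcal W|_{\mathbb C^k}$.

For $k=4$ this is Theorem 2. For $k>4$, we apply (R) with $\Pi=\mathbb C^{k-1}$. There are $4k-4$ remaining conditions, and they act on the $(4k-4)$-dimensional space $(x)(y)S_1$. We must show that no nonzero cubic in this space is singular at the two new points and vanishes on $P_{k-1}$.

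Specialize the new points to $p_1,p_2$, where $p_i$ has $x_i=y_i=z_{k-4}=1$ and all other coordinates zero. The forms in $x_iy_iS_1$ show that these two points are independent. By dimension, the cubics singular at both are then

$$x_1y_2K\oplus x_2y_1K,$$

where $K$ consists of the linear forms vanishing at $p_1,p_2$. Since $p_1-p_2\in\mathbb C^4$, the restriction of this space to $\mathbb C^j$ has dimension $2j-2=|P_j|$ for $4\le j\le k-1$. For $j=k-1$ the restriction is injective. Applying (G) for $j=4,\dots,k-1$ in turn proves the claim.

Thus six generic points of $\mathbb C^4$, together with $2n-8$ generic points of $\mathbb C^n$, are independent for $\mathcal W$. Both spaces of quadrics restrict to spaces of dimension $7$ on $\mathbb C^4$, so by (G) this set is regular. Call a sextuple in $\mathbb C^4$ *good* if its generic completion is regular.

*Two good sextuples with the same tensor.* Work in $\mathbb P^3$. By Bertini's theorem, generic $Q\in(x)S_1$ and $Q'\in(y)S_1$ meet in a smooth elliptic quartic. It meets each of the lines $\{x=0\}$ and $\{y=0\}$ in two points. Six generic points of the curve determine $Q$ and $Q'$ up to scale. By openness, a generic sextuple lies on such a curve. Starting from a generic real sextuple, we obtain a real curve $E$ with infinitely many real points, on which generic sextuples are good.

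The forms of $\mathcal W$ restrict to sections of the degree 12 line bundle $\mathcal L$ obtained from $\mathcal O_E(4)$ by subtracting the four points on the two lines. The ordered 12-tuples that are divisors of $\mathcal L$ are parametrized by their first eleven points. If those are real, so is the twelfth. Either half of such a tuple can be any sextuple of $E$. Hence there is a real tuple of distinct points, off the two lines, whose halves are both good.

By Riemann–Roch, the twelve evaluations on $H^0(\mathcal L)$ are linearly dependent, while any eleven are independent. This gives a real relation

$$\sum_{j=1}^6\kappa_j\phi(h_j)=\sum_{j=1}^6\kappa'_j\phi(h'_j)$$

with no zero coefficient. Adding the same $2n-8$ generic real inputs to both sides yields the two regular systems. ∎

A channel with fewer than $L$ taps does not contribute to $\mathcal T$, and this makes deflation possible. We say that a system has *profile* $(J_1,\dots,J_L)$ if it has $J_\ell$ channels with taps $0,\dots,\ell-1$, for each $\ell$.

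Let $N_\ell$ be the number of distinct fourth-order cumulants of spread $\ell-1$. Then $N_1=\binom{I+3}4$, and for $\ell\ge2$ it is the number $N$ of Section 2 with $L=\ell$. Put $J_\ell^*=\lfloor N_\ell/(I\ell)\rfloor$.

**Theorem 5.** *Let $I\ge2$, and consider the systems with a given profile.*

1. *If $J_\ell<J^*_\ell$ for all $\ell$, the fourth-order cumulants determine a generic system within this class.*
2. *If they determine a generic system within this class up to finitely many possibilities, then*

$$\sum_{\ell=1}^LJ_\ell\le\sum_{\ell=1}^L\frac{N_\ell}{I\ell}<2L+\sum_{\ell=1}^L(J^*_\ell-1).$$

*Proof:* Only the $J_L$ longest channels contribute to the cumulants of spread $L-1$, and Theorem 3 determines them. Subtract their contribution to (2) at all lags, and repeat with $L-1$ in place of $L$.

At $\ell=1$ we are left with a generic symmetric fourth-order tensor of rank $J_1$. By [7, Theorem 1.1], its decomposition is unique if $J_1<N_1/I$, unless $(I,J_1)=(4,8)$. This exception is excluded, because $J_1^*=8$ when $I=4$. Part 1 follows.

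For part 2, fix $k$ and vary only the channels with at most $k$ taps. They affect only the cumulants of spread less than $k$. The rank argument of Theorem 3 gives

$$\sum_{\ell\le k}(N_\ell-I\ell J_\ell)\ge0,\qquad k=1,\dots,L.$$

Summation by parts against the decreasing weights $1/(I\ell)$ gives the first inequality. The second holds because $N_\ell/(I\ell)<J^*_\ell+1$. ∎

**Remark 1.** For fixed $I$ and large $L$, deflation identifies about $I^3L^2/4$ inputs. If all channels have $L$ taps, counting parameters limits any use of the fourth-order cumulants to $(N_1+\dots+N_L)/(IL)$ inputs, which is about $I^3L^2/6$. Known differences in length therefore increase the number of identifiable inputs. For $I=2$ and $L=10$, the two numbers are 190 and 143.

## 5. CONCLUSION

For all $I,L\ge2$, the extreme-lag tensor of a generic MA system leaves finitely many candidate systems exactly up to the parameter count (6), and a single one below it. For two outputs, the largest number of inputs with generic uniqueness is $4L-3$. For $I\ge3$ it is $J^*-1$ or $J^*$, and we have not decided which.

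These results concern uniqueness among MA systems, that is, among decompositions with the structure (3). They do not assert uniqueness of the unconstrained CD of $\mathcal T$, and they do not provide an efficient algorithm in the enlarged range.
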